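\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{cla}[thm]{Claim}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\conv{\mathcal{C}}
\def\eps{\varepsilon}
\def\Var{\operatorname{Var}}
\def\ug{\underline{g}}

\title[Minimizers of the R\'enyi entropy of a sum]{Minimizers of the R\'enyi entropy of an IID sum: the profile near order one, and two summands below order one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the densities that minimize the R\'enyi entropy $h_p$ of a sum of $n$ IID random vectors in $\R^d$ when the entropy of one summand is fixed. For all $d$ and $n$ we find the limiting profile of the radially decreasing minimizers as $p\downarrow1$. It is a Poincar\'e function of the polynomial $nw^n-(n-1)$, which for $n=2$ is the cosine. For $n=2$ and $0<p<1$ we prove that a minimizer exists if and only if $p>(d-1)/(d+1)$. The radially decreasing minimizers then decay at an exact exponential rate and are not log-concave, and their profile tends to the hyperbolic cosine as $p\uparrow1$.
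\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a random vector in $\R^d$ with density $f$. Its R\'enyi entropy of order $p\in(0,1)\cup(1,\infty)$ is
$$h_p(X)=h_p(f)=\frac1{1-p}\log\int_{\R^d}f^p,$$
and the limiting case $p=1$ is the Shannon entropy $h_1(f)=-\int f\log f$. Write $\conv_n(f)$ for the density of the sum of $n\ge2$ independent copies of $X$, and put
\begin{equation}\label{problem}
\Delta=\Delta(p,d,n)=\inf\bigl\{h_p(\conv_n(f))-h_p(f):\ h_p(f)\text{ is finite}\bigr\}.
\end{equation}
A density attaining the infimum is called a \emph{minimizer}. The difference in (\ref{problem}) is unchanged by dilations, so one may prescribe $h_p(f)$. When $p=1$, the entropy power inequality (EPI) says that $\Delta=\frac d2\log n$, with Gaussian minimizers. Our subject is the question studied by Jaye, Livshyts, Paouris and Pivovarov \cite{JLPP}: \emph{which densities take the place of the Gaussian when $p\ne1$?}

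Much is known about lower bounds. R\'enyi versions of the EPI for $p>1$ were proved by Bobkov and Chistyakov \cite{BC}, Ram and Sason \cite{RS}, Bobkov and Marsiglietti \cite{BM}, and Li \cite{Li}. For $p<1$, Marsiglietti and Melbourne \cite{MM} treated log-concave vectors. Li, Marsiglietti and Melbourne \cite{LMM} treated $s$-concave vectors, and showed that no dimension-free inequality of Bobkov--Chistyakov type holds for general densities. Wu and Li \cite{WL} have recently shown that the bounds of \cite{RS,Li,MM} are the best that hold in all dimensions at once. These results do not describe the minimizers in a given dimension.

Wang and Madiman \cite{WM} conjectured that for $p>d/(d+2)$ the minimum is attained by the \emph{generalized Gaussian}, the density proportional to
$$\bigl(1-\tfrac{p-1}2|x|^2\bigr)_+^{1/(p-1)}.$$
For $p>1$ it is proved in \cite{JLPP} that radially decreasing minimizers exist, satisfy an Euler--Lagrange equation, and have compact support. That paper disproves the conjecture for $d=1$ and $p=n=2$, and suggests that a minimizer is nevertheless a small perturbation of the generalized Gaussian.

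Our first theorem identifies the function that replaces the parabola $1-y^2/2$ as $p\to1$. Let $u_n$ be the even entire function determined by
\begin{equation}\label{poincare}
u_n(ny)=n\,u_n(y)^n-(n-1),\qquad u_n(y)=1-\tfrac12y^2+O(y^4),
\end{equation}
and let $\rho_n$ be its first positive zero (see Lemma \ref{profile}). Thus $u_2=\cos$ and $\rho_2=\pi/2$.

\begin{thm}\label{thmshape}
Fix $d\ge1$ and $n\ge2$. For each $p$ let $Q_p$ be any radially decreasing minimizer, dilated so that $h_p(Q_p)=\frac d2\log(2\pi e)$.
\begin{enumerate}
\item[(i)] As $p\downarrow1$,
$$Q_p\Bigl(\frac{y}{\sqrt{p-1}}\Bigr)^{p-1}\longrightarrow u_n(|y|)\,\mathbf 1_{\{|y|\le\rho_n\}}\quad\text{uniformly on }\R^d,$$
and the support of $Q_p$ is a ball of radius $(\rho_n+o(1))/\sqrt{p-1}$.
\item[(ii)] If $n=2$, then as $p\uparrow1$,
$$Q_p\Bigl(\frac{y}{\sqrt{1-p}}\Bigr)^{p-1}\longrightarrow\cosh|y|\quad\text{locally uniformly on }\R^d.$$
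\end{enumerate}
\end{thm}

For the generalized Gaussian the limit in (i) would be $(1-|y|^2/2)_+$. We shall see that $\rho_n>\sqrt2$ for every $n$, while $u_n(y)\to1-y^2/2$ as $n\to\infty$. So the conjectured profile is the one belonging to infinitely many summands. For two summands the true support is wider by a factor tending to $\pi/(2\sqrt2)$.

Below order one, even existence is in doubt, because mass can collapse to a point at no cost in $\int f^p$. For two summands we settle this and determine the rate of decay. Put
$$p_d=\frac{d-1}{d+1}.$$

\begin{thm}\label{thmbelow}
Let $d\ge1$, $n=2$ and $0<p<1$. A minimizer exists if and only if $p>p_d$.
\begin{enumerate}
\item[(i)] Let $p>p_d$, and let $Q$ be a radially decreasing minimizer. Then $Q$ is continuous and positive, and there is $\gamma\in(0,\infty)$ such that
$$\lim_{|x|\to\infty}\frac{\log Q(x)}{|x|}=-\gamma.$$
The transform $M(\lambda)=\int e^{\lambda x_1}Q(x)\,dx$ is finite at $\lambda=\gamma$, so $Q$ is not log-concave. Moreover,
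\begin{equation}\label{formula}
\Delta=\frac p{1-p}\log2-\log M(\gamma)+\frac1{1-p}\log M\bigl((1-p)\gamma\bigr).
\end{equation}
\item[(ii)] Let $p\le p_d$. Then $\Delta=\frac p{1-p}\log2$, and every radially decreasing minimizing sequence of fixed entropy converges weakly to the point mass $\delta_0$.
\end{enumerate}
\end{thm}

Since $p_d<d/(d+2)$, minimizers exist even at some orders where the generalized Gaussian has infinite entropy. They never share its polynomial tails.

Section \ref{secexist} proves existence, and Section \ref{secvar} derives the Euler--Lagrange equation. In Section \ref{secshape} we prove Theorem \ref{thmshape} by a comparison argument for this equation. The tails are found in Section \ref{sectail}, and nonexistence is proved in Section \ref{secnon}. The last section lists what remains open.

\medskip
\textbf{Conventions and standard facts.} We write $B_r$ for the ball of radius $r$ about $0$, and $f(r)$ for the value of a radial function on $|x|=r$. Densities that agree almost everywhere are identified. Convolution preserves the class of radially decreasing densities. It does not decrease $h_p$, and testing with a Gaussian gives
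\begin{equation}\label{trivial}
0\le\Delta\le\tfrac d2\log n.
\end{equation}
By \cite{WM}, $h_p(\conv_n(f))\ge h_p(\conv_n(f^*))$ for every $p$, where $f^*$ is the symmetric decreasing rearrangement. Hence it suffices to consider radially decreasing $f$ in (\ref{problem}). Finally, we use the EPI in the following form \cite{CS,DCT}. If $X,Y$ are independent with finite entropies and second moments, and $0<\lambda<1$, then
\begin{equation}\label{epi}
h_1(X+Y)\ge\lambda h_1(X)+(1-\lambda)h_1(Y)-\tfrac d2\bigl(\lambda\log\lambda+(1-\lambda)\log(1-\lambda)\bigr),
\end{equation}
and equality forces $X$ and $Y$ to be Gaussian.

\section{The constrained minimization problem}\label{secexist}

In this section $n=2$ and $0<p<1$. Set
$$\Lambda=\inf\Bigl\{\frac{\|f*f\|_p}{\|f\|_1\|f\|_p}:\ f\ge0,\ 0\ne f\in L^1\cap L^p\Bigr\},\qquad\text{so that}\quad\Delta=\frac p{1-p}\log\Lambda.$$

\begin{lem}\label{examples}
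We have $\Lambda\le2$. If $p>p_d$, then $\Lambda<2$.
\end{lem}

\begin{proof}
Let $k_r$ be the uniform density on $B_r$, and take $f=(1-t)k_\eta+tk_1$. As $\eta\to0$, the quotient tends to $\|2(1-t)k_1+t\,k_1*k_1\|_p/\|k_1\|_p$. This tends to $2$ as $t\to0$.

For the second assertion we use the normal inverse Gaussian densities \cite{BN},
$$f_a(x)=\int_0^\infty\frac{e^{-|x|^2/2t}}{(2\pi t)^{d/2}}\cdot\frac{a\,e^{-(a-t)^2/2t}}{\sqrt{2\pi t^3}}\,dt,\qquad a>0.$$
The second factor is the density of the time at which Brownian motion with unit drift first reaches $a$. Therefore $f_a*f_a=f_{2a}$. Also $f_a(x)=ae^aK(a^2+|x|^2)$, where $K$ is decreasing, $K(s)\sim Cs^{-(d+1)/2}$ as $s\to0$, and $K(s)$ decays exponentially in $\sqrt s$.

Put $I(a)=\int K(a^2+|x|^2)^p\,dx$ and $\sigma=d-(d+1)p$. The hypothesis $p>p_d$ says that $\sigma<1$. For small $a$,
$$I(a)-I(2a)\ge|B_a|\bigl(K(2a^2)^p-K(4a^2)^p\bigr)\ge ca^\sigma,\qquad I(a)\le C(1+a^\sigma)\log\tfrac1a.$$
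Thus $a^{-1}(1-I(2a)/I(a))\to\infty$ as $a\to0$. It follows that
$\|f_{2a}\|_p^p/\|f_a\|_p^p=2^pe^{ap}I(2a)/I(a)<2^p$ for small $a$.
\end{proof}

A minimizing sequence can lose compactness in two ways: mass can collect at the origin, and $f^p$ can escape to infinity. The first phenomenon is familiar from the reverse Hardy--Littlewood--Sobolev inequality \cite{CDDFH}. The next lemma accounts for both.

\begin{lem}\label{compact}
Let $f_j$ be radially decreasing densities with $\|f_j\|_p=1$ and $\|f_j*f_j\|_p\to\Lambda$. Then a subsequence converges weakly to $m\delta_0+f$, where $f$ is radially decreasing, $m=1-\|f\|_1$, $\|f\|_p\le1$, and
\begin{equation}\label{split}
\Lambda^p\ge\bigl(2m\|f\|_p+\|f*f\|_p\bigr)^p+2^p\bigl(1-\|f\|_p^p\bigr).
\end{equation}
\end{lem}

\begin{proof}
Monotonicity gives $f_j(x)\le C\min(|x|^{-d},|x|^{-d/p})$. By Helly's theorem we may assume that $f_j\to f$ pointwise away from $0$. Dominated convergence then shows that $f_j\to f$ in $L^1$ outside each $B_\eta$, and that $f_j^p\to f^p$ in $L^1_{\rm loc}$. This gives the weak convergence and $\|f\|_p\le1$.

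For $|z|>2\eta$,
\begin{equation}\label{pieces}
f_j*f_j(z)\ge2f_j(|z|+\eta)\int_{B_\eta}f_j+\int_{|y|>\eta,\,|z-y|>\eta}f_j(y)f_j(z-y)\,dy.
\end{equation}
Letting $j\to\infty$ and then $\eta\to0$, we get $\liminf f_j*f_j\ge2mf+f*f$ almost everywhere. Now use only the first term of (\ref{pieces}), with $\eta=R$ large. For $L>2R$,
$$\int_{|z|>L}(f_j*f_j)^p\ge2^p\Bigl(\int_{B_R}f_j\Bigr)^p\Bigl(1+\frac RL\Bigr)^{1-d}\int_{|x|>L+R}f_j^p.$$
The last integral has a limit that is at least $1-\|f\|_p^p$. Apply Fatou's lemma on $B_L$, and let $L\to\infty$ and then $R\to\infty$. The result is
$$\Lambda^p\ge\|2mf+f*f\|_p^p+2^p(1-\|f\|_p^p).$$
The reverse Minkowski inequality completes the proof.
\end{proof}

\begin{prop}\label{existence}
If $n=2$ and $p_d<p<1$, there is a radially decreasing minimizer.
\end{prop}

\begin{proof}
Insert $\|f*f\|_p\ge\Lambda(1-m)\|f\|_p$ in (\ref{split}). This gives
$$\Lambda^p\ge\bigl(2m+\Lambda(1-m)\bigr)^p\|f\|_p^p+2^p(1-\|f\|_p^p).$$
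Since $\Lambda<2$, we must have $\|f\|_p=1$ and $m=0$. Then (\ref{split}) says that $f$ is a minimizer.
\end{proof}

\section{The first variation}\label{secvar}

Throughout Sections \ref{secvar}--\ref{sectail}, either $p>1$ and $n\ge2$, or $p_d<p<1$ and $n=2$. We let $Q$ be a radially decreasing minimizer and write
$$F=\conv_n(Q),\qquad g=\conv_{n-1}(Q),\qquad U=\frac{Q^{p-1}}{\int Q^p},\qquad W=\frac{F^{p-1}}{\int F^p}.$$
The letter $S$ denotes a random vector with density $g$. For $p>1$, equation (\ref{EL}) below is the one derived in \cite{JLPP}.

\begin{prop}\label{propEL}
The function $Q$ is bounded and continuous, and
\begin{equation}\label{EL}
n\,\E W(x+S)=U(x)+n-1\quad\text{on }\{Q>0\}.
\end{equation}
If $p<1$, then $Q>0$ everywhere.
\end{prop}

\begin{proof}
Let $Q_t=Q(1+t\varphi)$ with $\varphi$ bounded. Then $\conv_n(Q_t)$ is $F$ times a polynomial in $t$ with bounded coefficients. We may therefore differentiate
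\begin{equation}\label{functional}
\log\int\conv_n(Q_t)^p-\log\int Q_t^p-(n-1)p\log\int Q_t
\end{equation}
at $t=0$. The derivative vanishes, which gives (\ref{EL}) almost everywhere on $\{Q>0\}$.

Suppose that $p>1$, so that $Q$ maximizes (\ref{functional}). Take $Q_t=Q+t\varphi$ with $t\ge0$, where $\varphi\ge0$ is bounded, has bounded support, and vanishes on $\{Q>0\}$. This gives $n\,\E W(x+S)\le n-1$ almost everywhere on $\{Q=0\}$. Hence $U=(nW*g-n+1)_+$. This function is bounded and continuous, because $W\in L^{p/(p-1)}$ and $g\in L^p$.

Suppose now that $p<1$, and that the support of $Q$ is a ball of finite radius $\rho$. Let $k$ be the indicator of $\{\rho<|x|<\rho+\eta\}$, and let $Q_t=Q+tk$ with $t\ge0$. By dominated convergence,
$$\lim_{t\downarrow0}t^{-p}\int\bigl((Q_t*Q_t)^p-F^p\bigr)=\int_{|z|>2\rho}(2Q*k)^p\le C\eta\Bigl(\int_{|x|>\rho-\eta}Q\Bigr)^p=o(\eta).$$
By minimality the limit is at least $\Lambda^p\int k\ge c\eta$. This contradiction shows that $Q>0$.

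The reverse H\"older inequality gives $\E W(x+S)\ge1/\Lambda$, so $U\ge2/\Lambda-1>0$. Thus $Q$ is bounded, and $F$ and $W$ are continuous. If $|x|\ge2R$, then $|x+S|\ge|S|+R$ whenever $S$ makes an angle at most $\pi/3$ with $x$. So (\ref{EL}) implies that $\E W(|S|+R)<\infty$ for every $R$. By dominated convergence, $U$ is continuous.
\end{proof}

To use (\ref{EL}) we need a lower bound for $F(x+y)$ that involves $Q$ only at radius $|x|$, however large $y$ is. Define
$$\ug(y)=\inf_{|e|=1}\int_{y+e+B_1}g.$$
If $|x|\ge1$, the ball $x+y+B_{|x|}$ contains $y+x/|x|+B_1$. Therefore
\begin{equation}\label{onestep}
F(x+y)\ge Q(x)\,\ug(y)\qquad\text{for }|x|\ge1.
\end{equation}

\begin{lem}\label{lens}
If $g$ is a radially decreasing density and $0<\theta<2/(d+1)$, then
$$\int_{|y|\ge1,\ g(y)>0}\ug^{-\theta}g\le C(d,\theta)\int g^{1-\theta}.$$
\end{lem}

\begin{proof}
Let $|y|\ge1$ and $0<\eta\le1$. The intersection of $y+e+B_1$ with $B_{|y|+\eta}$ is at least as large as that of two unit balls whose centers are $2-\eta$ apart. Hence
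$$\ug(y)\ge c\,\eta^{(d+1)/2}g(|y|+\eta).$$
For almost every $y$ there is a least integer $k=k(y)\ge0$ with $g(|y|+2^{-k})\ge g(y)/2$. Writing $\psi=g^{1-\theta}$, we then have $\ug^{-\theta}g\le C2^{k\theta(d+1)/2}\psi$. For $k\ge1$,
$$\int_{|y|\ge1,\ k(y)=k}\psi\le C\int_{|y|\ge1}\bigl(\psi(|y|)-\psi(|y|+2^{1-k})\bigr)\,dy\le C2^{-k}\int\psi.$$
The last inequality is clear when $\psi$ is the indicator of a ball, and follows in general from the layer cake formula. Now sum over $k$.
\end{proof}

\section{On the profile of a minimizer}\label{secshape}

The point $1$ is a repelling fixed point of $\Pi(w)=nw^n-(n-1)$, with multiplier $n^2$. By the Koenigs--Poincar\'e theorem \cite[\S8]{Mi}, there is a unique entire function $\Psi$ with $\Psi(n^2s)=\Pi(\Psi(s))$, $\Psi(0)=1$ and $\Psi'(0)=\frac12$. The solution of (\ref{poincare}) is $u_n(y)=\Psi(-y^2)$.

\begin{lem}\label{profile}
The function $u_n$ has a first positive zero $\rho_n>\sqrt2$. On $[0,\rho_n)$ it is strictly decreasing and log-concave. As $n\to\infty$, $u_n(y)\to1-y^2/2$ locally uniformly on $\R$.
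\end{lem}

\begin{proof}
Write $u=u_n$. Differentiating (\ref{poincare}) and iterating, we find
\begin{equation}\label{product}
u'(y)=-y\prod_{k\ge1}u(y/n^k)^{n-1}.
\end{equation}
So, for $y>0$ and up to its first zero, $u$ decreases strictly and exceeds $1-y^2/2$. If $u$ had no zero, its limit would be a fixed point of $\Pi$ in $[0,1)$; but $\Pi(w)<w$ there. For $v=-\log u$, the same computation gives
$$v'(y)=y\prod_{k\ge0}\frac1n\Bigl(1+\frac{n-1}{u(y/n^k)}\Bigr),$$
which is increasing. Finally, the bounds $1-y^2/2\le u\le1$ on $[0,\sqrt2]$ show that the product in (\ref{product}) tends to $1$ locally uniformly as $n\to\infty$.
\end{proof}

We now prove both parts of Theorem \ref{thmshape} together. Let $Q=Q_p$, and put
$$\eps=1-p,\qquad V=-\log Q,\qquad V_F=-\log F,\qquad h=h_p(Q),\qquad h'=h_p(F).$$
By (\ref{trivial}), $h$ and $h'$ are bounded. Let $\phi(t)=(e^{\eps t}-1)/\eps$. This function is increasing for either sign of $\eps$, and $\phi(t)\to t$ as $p\to1$. Equation (\ref{EL}) becomes
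\begin{equation}\label{ELphi}
\phi\bigl(V(x)-h\bigr)=n\,\E\phi\bigl(V_F(x+S)-h'\bigr)\quad\text{on }\{Q>0\}.
\end{equation}
Since $Q$ is radially decreasing, we have for all $z$ and $r>0$
\begin{gather}
c\,Q(|z|/n+1)^n\le F(z)\le n\,Q(|z|/n),\label{easy1}\\
F(z)\le n\,Q(r)+|B_r|^{n-1}\sup\Bigl\{\prod_{i=1}^nQ(x_i):\ \sum x_i=z,\ |x_i|\le r\Bigr\}.\label{easy2}
\end{gather}
For the lower bound, restrict $n-1$ of the summands to $z/n+B_{1/n}$. For the upper bounds, note that the part of the convolution integral where a given summand has norm at least $r$ is at most $Q(r)$.

All statements below are for $p$ sufficiently close to $1$, with constants independent of $p$.

\begin{cla}\label{decay}
Each of $Q$, $g$ and $F$ is at most $C(1+|x|)^{-4d}$.
\end{cla}

\begin{proof}
By H\"older's inequality and its reverse, $\E W(x+S)$ is at most $\|Q\|_p/\|F\|_p$ if $p>1$, and at least this number if $p<1$. In both cases the right side of (\ref{ELphi}) is at least $n\phi(-\Delta/p)\ge-C$. Thus $Q$, $g$ and $F$ are uniformly bounded.

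Let $\psi=\phi(V-h)$. Then $\psi\ge-C$ and $\int\psi Q=0$. Also $V(r)\ge d\log r-C$, so $\psi$ exceeds any given constant at some fixed radius. Markov's inequality now provides a fixed $R$ with $\Prob(|S|\le R)\ge7/8$. We use this in (\ref{ELphi}), together with the upper bound in (\ref{easy1}) and the identity $\phi(t-C)=e^{-\eps C}\phi(t)+\phi(-C)$. The result is
$$\psi(nr+R)\ge\tfrac32\psi(r)-C_1\qquad\text{whenever }Q(nr+R)>0.$$
Iterate from a fixed radius $r_0$ with $\psi(r_0)\ge2C_1+1$. We obtain $\psi(r)\ge cr^\alpha$ for all $r\ge r_0$ with $Q(r)>0$, where $c,\alpha>0$ are fixed. If $\eps\le1/k$, this implies $V(r)-h\ge k\log(1+cr^\alpha/k)$. Take $k=4d/\alpha$. The bounds for $g$ and $F$ follow as in (\ref{easy1}).
\end{proof}

\begin{cla}\label{core}
There is $C_0$ such that, for each $R_0$ and all $p$ close enough to $1$,
$$|V(r)-r^2/2|\le C_0\qquad\text{for }0\le r\le R_0.$$
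\end{cla}

\begin{proof}
By Helly's theorem, every sequence $p\to1$ has a subsequence along which $Q_p$ converges almost everywhere to some $Q_*$. By Claim \ref{decay} and dominated convergence, $Q_*$ is a density with finite second moment, and $h_p(Q)\to h_1(Q_*)$ and $h_p(F)\to h_1(\conv_n(Q_*))$. By (\ref{trivial}), $Q_*$ gives equality in the EPI. It is therefore Gaussian, and radial symmetry and our normalization make it standard. By monotonicity, $Q_p\to Q_*$ uniformly on $\{1\le|x|\le R_0\}$. For $r\le1$, use $-C\le V(r)\le V(1)$.
\end{proof}

The main step carries this information from bounded $r$ out to $r\asymp|\eps|^{-1/2}$. Let $(u,\rho)=(u_n,\rho_n)$ if $p>1$, and $(u,\rho)=(\cosh,\infty)$ if $p<1$. In both cases $u(y)+n-1=nu(y/n)^n$. Fix $Y<\rho$ and a positive $\beta\ne1$, and define
$$P(r)=\frac1\eps\log u\bigl(\beta\sqrt{|\eps|}\,r\bigr),\qquad0\le r\le r_Y=\frac Y{\beta\sqrt{|\eps|}}.$$
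The function $P$ is increasing and convex, with $P(0)=0$ and $P'(r)\le Cr$. As $p\to1$, it tends to $\beta^2r^2/2$ locally uniformly.

\begin{cla}\label{barrier}
There are constants $K,L>0$ such that on $[0,r_Y]$,
$$V(r)>P(r)+Kr-L\quad\text{if }\beta<1,\qquad V(r)<P(r)-Kr+L\quad\text{if }\beta>1.$$
\end{cla}

\begin{proof}
The constants $C$ in this proof may depend on $d,n,\beta,Y$, but not on $K$ or $L$. Given $K$, choose
$$L>C_0+1+\sup_{r\ge0}\bigl(Kr-\tfrac12|1-\beta^2|r^2\bigr),\qquad R_0=\max(4,K,nL).$$
By Claim \ref{core}, the required inequality holds on $[0,R_0]$. Suppose that it first fails at $r\in(R_0,r_Y]$. Since $Q$ is continuous, equality holds at $r$, and in particular $Q(r)>0$. Fix $x$ with $|x|=r$, and put
$$w=e^{\eps P(r)}\in(0,C],\qquad\Xi=V_F(x+S)-h'-nP(r/n).$$
The functional equation of $u$ says that $ne^{\eps nP(r/n)}=w+n-1$. So (\ref{EL}) can be rewritten as
\begin{equation}\label{amplify}
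w\,\phi\bigl(V(r)-h-P(r)\bigr)=(w+n-1)\,\E\phi(\Xi).
\end{equation}
We shall show that the mismatch between the coefficients $w$ and $w+n-1$ forces $K\le C$. Note that $|\eps|r^2\le C$, and that $|\eps|Kr\to0$ uniformly as $p\to1$.

\emph{The case $\beta<1$.} The left side of (\ref{amplify}) is at most $w(K+C)r$. For $|z|\le r$, inequality (\ref{easy2}) and the convexity of $P$ give
$$V_F(z)\ge nP(|z|/n)+K|z|-nL-C\log r.$$
Apply this with $|z|=r-\min(|S|,r)\le|x+S|$. We get $\Xi\ge Kr-B$, where $B=Cr(1+\min(|S|,r))$. Now $|\eps|B\le C$, and $\E B\le Cr$ by Claim \ref{decay}. Hence
$$\E\phi(\Xi)\ge\phi(Kr)-C\,\E B\ge(K-C)r.$$
Substituting in (\ref{amplify}) gives $(n-1)K\le C$.

\emph{The case $\beta>1$.} The left side of (\ref{amplify}) is at least $-w(K+C)r$. If $|S|\le r/2$, then $(r+|S|)/n+1\le r$, so we may use the lower bound in (\ref{easy1}). If $|S|>r/2$, we use (\ref{onestep}). Together they give $\Xi\le-Kr+B$, where
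$$B=\begin{cases}Cr(1+|S|),&|S|\le r/2,\\ Cr^2+\log_+\bigl(1/\ug(S)\bigr),&|S|>r/2.\end{cases}$$
Let $\theta=1/(d+1)$. By the Cauchy--Schwarz inequality, Lemma \ref{lens} and Claim \ref{decay},
\begin{align*}
\E\bigl[Be^{|\eps|B}\bigr]&\le Cr+Cr^2\,\E\bigl[(1+\ug(S)^{-\theta/2})\mathbf 1_{\{|S|>r/2\}}\bigr]\\
&\le Cr+Cr^2\,\Prob(|S|>r/2)^{1/2}\le Cr.
\end{align*}
Thus $\E\phi(\Xi)\le\phi(-Kr)+Cr\le-(K-C)r$, and (\ref{amplify}) again gives $(n-1)K\le C$.

In either case, a large enough choice of $K$ yields a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmshape}]
Multiply the inequalities of Claim \ref{barrier} by $\eps$. Let $p\to1$, and then $\beta\to1$. This shows that $Q_p(y/\sqrt{|\eps|})^{p-1}\to u(|y|)$ locally uniformly on $\{|y|<\rho\}$, which proves (ii). When $p>1$, these functions are nonnegative and radially decreasing, and $u(\rho)=0$. The uniform convergence in (i) follows, as does the lower bound for the radius of the support.

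For the upper bound, let $\rho<y'<y<n\rho$, and take $|z|=r=y'/\sqrt{p-1}$ in (\ref{easy2}). The uniform convergence and the log-concavity of $u\mathbf 1_{[0,\rho]}$ give
$$\limsup_{p\downarrow1}W(z)\le u(y'/n)^n<u(\rho/n)^n=\frac{n-1}n.$$
The function $W$ is radially decreasing and uniformly bounded, and the laws of $S$ are tight. So $n\,\E W(x+S)<n-1$ when $|x|=y/\sqrt{p-1}$ and $p$ is close to $1$. By (\ref{EL}), $Q_p(x)=0$.
\end{proof}

\section{Radially decreasing minimizers below order one have exponential tails}\label{sectail}

Here we prove part (i) of Theorem \ref{thmbelow}. Thus $n=2$, $g=Q$, and $\eps=1-p$ is fixed in $(0,\frac2{d+1})$. Constants may depend on $Q$. Equation (\ref{EL}) reads
\begin{equation}\label{ELtail}
\int F(x+y)^{-\eps}Q(y)\,dy=aQ(x)^{-\eps}+b,\qquad a=\tfrac12\Lambda^p,\quad b=\tfrac12\int F^p.
\end{equation}
By Lemma \ref{lens} and the positivity of $Q$, the function $\ug^{-\eps}Q$ is integrable on $\R^d$.

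\begin{cla}\label{rate}
The limit $\gamma=\lim_{r\to\infty}V(r)/r$ exists in $[0,\infty)$. Moreover $Q(r)\le Ce^{-\gamma r}$, $M(\gamma)<\infty$, and $M(\lambda)=\infty$ for $\lambda>\gamma$.
\end{cla}

\begin{proof}
Choose $R$ with $\int_{|y|>R}\ug^{-\eps}Q\le a/2$. By (\ref{ELtail}) and (\ref{onestep}), for $r\ge1$,
$$aQ(r)^{-\eps}\le F(r+R)^{-\eps}+\tfrac a2Q(r)^{-\eps},\qquad\text{so}\quad F(r+R)\le CQ(r).$$
On the other hand, $F(r+s-1)\ge|B_{1/2}|\,Q(r)Q(s)$ for $r,s\ge1$. With $s=R+2$, these two bounds give $Q(r)\le CQ(r+1)$. Consequently
$$F\le CQ\qquad\text{and}\qquad Q(r)Q(s)\le CQ(r+s)\quad(r,s\ge0).$$
So $\log(C/Q(r))$ is subadditive and locally bounded. Fekete's lemma gives the existence of $\gamma$ and the bound on $Q$. If $0\le\lambda<\gamma$, then $M(\lambda)$ is finite, and $F\le CQ$ implies $M(\lambda)^2\le CM(\lambda)$. Hence $M(\gamma)<\infty$ by Fatou's lemma (or trivially, if $\gamma=0$). The last assertion follows by integrating over a tube around the $x_1$-axis.
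\end{proof}

Define $\Theta>0$ by
\begin{equation}\label{Theta}
a=M(\eps\gamma)\bigl(\Theta M(\gamma)\bigr)^{-\eps}.
\end{equation}
We show that $\Theta=2$. The number $2M(\gamma)$ is familiar from the theory of convolution tails, and the first half of the argument adapts the truncated exponential moments used by Foss and Korshunov \cite{FK}.

\begin{cla}
$\Theta\le2$.
\end{cla}

\begin{proof}
Let $\xi,\xi'$ have the density $\ell(x)=e^{\gamma x_1}Q(x)/M(\gamma)$, and let $Y$ have the density $e^{\eps\gamma y_1}Q(y)/M(\eps\gamma)$, all three independent. Then (\ref{ELtail}) says that
$$\E\bigl[(\ell*\ell)(x+Y)^{-\eps}\bigr]=\bigl(1+\tfrac baQ(x)^\eps\bigr)\bigl(\Theta\,\ell(x)\bigr)^{-\eps}.$$
Suppose that $\Theta>2$. Restrict the expectation to $\{|Y|\le R\}$ and apply Jensen's inequality. For some $\delta>0$ and some large $R$, we obtain
$$\E(\ell*\ell)(x+Y_R)\ge(2+\delta)\,\ell(x)\qquad\text{for }|x|>R,$$
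where $Y_R$ is $Y$ conditioned to lie in $B_R$. The left side is the density of $\xi+\xi'-Y_R$.

Integrate this inequality against $\varphi-1$, where $\varphi(x)=\exp(\lambda\min((x_1)_+,L))$ and $\lambda>0$. The function $\varphi$ is submultiplicative. So $t(L)=\E\varphi(\xi)-1$ satisfies
$$e^{\lambda R}(1+t)^2-1\ge(2+\delta)\bigl(t+1-e^{\lambda R}\bigr).$$
If $\lambda$ is small, this is false at $t=\delta/2$. As $t(L)$ is continuous and $t(0)=0$, we conclude that $t(L)<\delta/2$ for every $L$. Then $M(\gamma+\lambda)<\infty$, contrary to Claim \ref{rate}.
\end{proof}

\begin{cla}
$\Theta\ge2$.
\end{cla}

\begin{proof}
The function $\psi(r)=V(r)-\gamma r$ is continuous, bounded below, and $o(r)$. Let $r_j$ maximize $\psi(r)-|r-j^2|/j$ over $r\ge0$. Then $r_j\to\infty$, and $\psi(r)\le\psi(r_j)+|r-r_j|/j$ for all $r$. With $z_j=r_je_1$, it follows that
$$\liminf_{j\to\infty}\frac{Q(z_j+y)}{Q(z_j)}\ge e^{-\gamma y_1}\qquad\text{for every }y.$$
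Since $F(z)=2\int_{|x|<|z-x|}Q(x)Q(z-x)\,dx$ for $z\ne0$, Fatou's lemma gives
$$\liminf_{j\to\infty}\frac{F(z_j+y)}{Q(z_j)}\ge2M(\gamma)e^{-\gamma y_1}.$$
Put $x=z_j$ in (\ref{ELtail}) and multiply by $Q(z_j)^\eps$. By (\ref{onestep}), the integrand is dominated by $\ug^{-\eps}Q$. Taking the upper limit, we get $a\le(2M(\gamma))^{-\eps}M(\eps\gamma)$.
\end{proof}

With $\Theta=2$, equation (\ref{Theta}) becomes $\Lambda^p=2^pM(\eps\gamma)/M(\gamma)^\eps$, which is (\ref{formula}). Since $\Lambda<2$, this also shows that $\gamma>0$. If $Q$ were log-concave, we would have $Q(r)\ge Q(0)e^{-\gamma r}$ for all $r$, and so $M(\gamma)=\infty$. This completes the proof of Theorem \ref{thmbelow}(i).

\section{There is no minimizer when $p\le p_d$}\label{secnon}

In this section $n=2$, $0<p<1$ and $q=p/(1-p)$. Note that $p\le p_d$ exactly when $q\le(d-1)/2$.

\begin{prop}\label{lower}
Every density $f$ on $\R^d$ with finite $h_p(f)$ satisfies
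$$h_p(f*f)\ge h_p(f)+\min\Bigl(q,\frac{d-1}2\Bigr)\log2.$$
If $p\le p_d$, the inequality is strict; that is, $\|f*f\|_p>2\|f\|_p$.
\end{prop}

The proposition finishes the proof of Theorem \ref{thmbelow}. Indeed, let $p\le p_d$. Together with Lemma \ref{examples}, it shows that $\Lambda=2$ and that the infimum is not attained. It also shows that the right side of (\ref{split}) exceeds $2^p$ unless $f=0$. So every subsequential limit in Lemma \ref{compact} is $\delta_0$.

To prove the proposition we write $f$ as a mixture of Gibbs measures and apply (\ref{epi}) conditionally on the temperatures. What remains is an inequality for the temperatures themselves, which we prove first.

\begin{lem}\label{temperature}
Let $T,T'$ be IID with a continuous positive density $\varrho$ on a compact interval in $(0,\infty)$. Put $\sigma(t)=t\varrho(t)/\E T$ and $\Sigma=T+T'$. For every continuous positive probability density $\tau$ on $(0,\infty)$,
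$$\E\bigl[\Sigma\log\bigl(\sqrt\Sigma\,\tau(\Sigma)\bigr)\bigr]\le2\,\E\bigl[T\log\bigl(\sqrt T\,\sigma(T)\bigr)\bigr].$$
\end{lem}

\begin{proof}
For small $\delta>0$, let $K=\lceil T/\delta\rceil$, $K'=\lceil T'/\delta\rceil$ and $J=K+K'$. Let $N$ be the largest value of $K$, and put $\tau_j=\int_{(j-1)\delta}^{j\delta}\tau$ for $1\le j\le2N$. Then $\sum\tau_j\le1-c$, with $c>0$ independent of $\delta$.

We realize $(\tau_j)$ as a last passage distribution. Let $(\omega_j)$ be a random walk with standard Gaussian steps, and let $\varphi_j$ be the density of $\omega_j$. Set $\chi_j=+\infty$ for $j>2N$. Choose real numbers $\chi_{2N},\dots,\chi_1$, in this order, so that the disjoint events
$$\{\omega_j>\chi_j\text{ and }\omega_i\le\chi_i\text{ for all }i>j\}$$
have probabilities $\tau_j$. Thus
\begin{equation}\label{passage}
\tau_j=\int_{\chi_j}^\infty\varphi_j\beta_j,\qquad\beta_j(b)=\Prob\bigl(b+\omega_i\le\chi_{j+i}\text{ for all }i\ge1\bigr).
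\end{equation}
By Pr\'ekopa's theorem \cite{Pr}, $\beta_j(b)$ is jointly log-concave in $b$ and the $\chi_i$. Infinite entries are covered by a monotone limit. Let $b_j:(0,1)\to(\chi_j,\infty)$ be the quantile function of the density $\varphi_j\beta_j/\tau_j$ on $(\chi_j,\infty)$, so that
\begin{equation}\label{quantile}
\varphi_j(b_j)\,\beta_j(b_j)\,b_j'=\tau_j.
\end{equation}

By Caffarelli's contraction theorem \cite{Ca}, the probability measure on $\R$ proportional to $\varphi_j\beta_j$ is the image of $N(0,j)$ under an increasing $1$-Lipschitz map. For $j$ in the range of $J$, this measure gives mass $O(\delta)$ to $(\chi_j,\infty)$. The variance of a standard Gaussian conditioned to exceed $z$ tends to $0$ as $z\to\infty$. Hence, uniformly for such $j$,
\begin{equation}\label{overshoot}
\int_0^1\Bigl(b_j-\int_0^1b_j\Bigr)^2=o(j)=o(1/\delta).
\end{equation}

Next we average the barrier over $K'$. For $s\in(0,1)$ put $m(s)=\E b_J(s)$, and let $\bar m=\int_0^1m$. Define
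$$\bar\chi_k=\E\chi_{k+K'}-\bar m\quad(k\ge1),\qquad\bar b_k=\E b_{k+K'}-\bar m\quad(1\le k\le N).$$
Define $\bar\beta_k$ and $\bar\tau_k$ from $\bar\chi$ as in (\ref{passage}). The $\bar\tau_k$ are again probabilities of disjoint events, so $\sum_k\bar\tau_k\le1$. Change variables by $\bar b_k$ and apply Jensen's inequality. Then use log-concavity and (\ref{quantile}). This gives
\begin{align*}
\log\bar\tau_k&\ge\int_0^1\log\bigl(\varphi_k(\bar b_k)\,\bar\beta_k(\bar b_k)\,\bar b_k'\bigr)\\
&\ge\E\log\tau_{k+K'}+\int_0^1\bigl(\log\varphi_k(\bar b_k)-\E\log\varphi_{k+K'}(b_{k+K'})\bigr).
\end{align*}
Put $k=K$, multiply by $2K$, and take expectations. Since $\E[2K\mid J]=J$,
\begin{equation}\label{discrete}
2\,\E\bigl[K\log(\sqrt K\,\bar\tau_K)\bigr]-\E\bigl[J\log(\sqrt J\,\tau_J)\bigr]\ge\frac12\int_0^1\bigl(\E b_J^2-2\,\E\bar b_K^2\bigr).
\end{equation}
For fixed $s$, the centered conditional expectations of $b_J(s)$ given $K$ and given $K'$ are orthogonal. This is the simplest case of the variance drop inequality of \cite{ABBN}, and it gives
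$$\E b_J^2\ge\Var b_J\ge2\Var\bar b_K=2\,\E\bar b_K^2-2(m-\bar m)^2.$$
By (\ref{overshoot}) and Jensen's inequality, the right side of (\ref{discrete}) is therefore at least $-o(1/\delta)$.

Since $\sum\bar\tau_k\le1$, Gibbs' inequality lets us replace $\bar\tau_k$ in (\ref{discrete}) by $k\,\Prob(K=k)/\E K$. Multiply by $\delta$ and let $\delta\to0$. The terms containing $\log\delta$ cancel because $\E J=2\,\E K$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
We may assume that $f$ is radially decreasing and that $F=f*f$ has finite entropy. Put $h=h_p(f)$ and $h'=h_p(F)$. In this proof we normalize
$$U=\frac{f^{p-1}}{\int f^p},\qquad W=\frac{2F^{p-1}}{\int F^p},$$
with values in $(0,\infty]$. Then $f=e^{-h}U^{-q-1}$, $\int U^{-q}=e^h$ and $\int W^{-q}=2^{-q}e^{h'}$. Let $Z_U(t)=\int e^{-U/t}$ and $Z_W(t)=\int e^{-W/t}$. Since $\int_0^\infty t^{-q-1}e^{-a/t}\,dt=\Gamma(q)a^{-q}$, the functions
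$$\sigma(t)=\frac{e^{-h}}{\Gamma(q)}\,t^{-q-1}Z_U(t),\qquad\tau(t)=\frac{2^qe^{-h'}}{\Gamma(q)}\,t^{-q-1}Z_W(t)$$
are continuous positive probability densities on $(0,\infty)$.

Let $(X,T)$ and $(X',T')$ be independent pairs, each with density
$$\frac{e^{-h}}{\Gamma(q+1)}\,t^{-q-2}e^{-U(x)/t}.$$
Then $X$ has density $f$, $T$ has density $\sigma(t)/(qt)$, and $\E T=1/q$. Given $T=t$, the vector $X$ is distributed as a vector $X_t$ with density $e^{-U/t}/Z_U(t)$. All its moments are finite, because $U(x)\ge c|x|^{d/q}$. Define
$$R(t,t')=\E W(X_t+X'_{t'})-\E U(X_t)-\E U(X'_{t'}).$$
By our normalization, $R(T,T')$ is integrable with mean zero.

Write $s=t+t'$ and $H=s\log s-t\log t-t'\log t'$, so that $0\le H\le s\log2$. Gibbs' variational principle and (\ref{epi}) give
\begin{align*}
\E U(X_t)&=t\,h_1(X_t)-t\log Z_U(t),\\
\E W(X_t+X'_{t'})&\ge s\,h_1(X_t+X'_{t'})-s\log Z_W(s),\\
s\,h_1(X_t+X'_{t'})&=t\,h_1(X_t)+t'h_1(X'_{t'})+\tfrac d2H+D,
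\end{align*}
where $D=D(t,t')\ge0$. Expressing $Z_U$ and $Z_W$ through $\sigma$ and $\tau$, we arrive at
\begin{equation}\label{gibbs}
R+s\,(h'-h-q\log2)\ge D+\Bigl(\frac{d-1}2-q\Bigr)H+B,
\end{equation}
where
$$B=t\log\bigl(\sqrt t\,\sigma(t)\bigr)+t'\log\bigl(\sqrt{t'}\,\sigma(t')\bigr)-s\log\bigl(\sqrt s\,\tau(s)\bigr).$$

Average (\ref{gibbs}) over $T,T'$ conditioned to lie in $I=[1/L,L]$. By Lemma \ref{temperature}, the average of $B$ is at least $2\,\E[T\mid T\in I]\log\int_I\sigma$, which tends to $0$ as $L\to\infty$. In the limit we get
$$\E[T+T']\,(h'-h-q\log2)\ge\E D+\Bigl(\frac{d-1}2-q\Bigr)\E H.$$
The bounds on $H$ now give the asserted inequality. It is strict unless $D=0$ almost everywhere. In that case some $X_t$ is Gaussian, so $U(x)=\alpha+\beta|x|^2$. When $p\le p_d$ this is impossible, since $2q<d$ and $\int U^{-q}<\infty$.
\end{proof}

\section{Remarks}

Theorem \ref{thmshape} concerns only the limit $p\to1$, but the cosine already improves on the generalized Gaussian in the case $d=1$, $p=n=2$ of \cite{JLPP}. There one maximizes $\|f*f\|_2^2/(\|f\|_1^2\|f\|_2^2)$. For $f=1-x^2$ and $f=\cos(\pi x/2)$ on $[-1,1]$, direct integration gives, respectively,
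$$\frac{167}{231}=0.72294\ldots\qquad\text{and}\qquad\frac{\pi^2}{24}+\frac5{16}=0.72373\ldots.$$

For $n=2$ and $p_d<p<1$, Proposition \ref{lower} and (\ref{trivial}) place $\Delta$ between $\frac{d-1}2\log2$ and $\frac d2\log2$. We have no closed form for $\Delta$ or for a minimizer at a fixed order in this range, and we have not proved that the minimizer is unique up to affine maps. The generalized Gaussian of order $p_d$ is the Cauchy density, which is also the small-scale limit of the examples in Lemma \ref{examples}. We expect, but have not proved, that suitably dilated minimizers converge to it as $p\downarrow p_d$.

Finally, our results for $p<1$ are limited to two summands. For $n\ge3$ the analogue of (\ref{split}) involves the optimal constants for fewer summands, and we do not know how to exclude a point mass at every order $p>p_d$.

\begin{thebibliography}{CDDFH}

\bibitem[ABBN]{ABBN} S. Artstein, K. Ball, F. Barthe and A. Naor, \emph{Solution of Shannon's problem on the monotonicity of entropy}, J. Amer. Math. Soc. 17 (2004), 975--982.

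\bibitem[BN]{BN} O. E. Barndorff-Nielsen, \emph{Normal inverse Gaussian distributions and stochastic volatility modelling}, Scand. J. Statist. 24 (1997), 1--13.

\bibitem[BC]{BC} S. G. Bobkov and G. P. Chistyakov, \emph{Entropy power inequality for the R\'enyi entropy}, IEEE Trans. Inform. Theory 61 (2015), 708--714.

\bibitem[BM]{BM} S. G. Bobkov and A. Marsiglietti, \emph{Variants of the entropy power inequality}, IEEE Trans. Inform. Theory 63 (2017), 7747--7752.

\bibitem[Ca]{Ca} L. A. Caffarelli, \emph{Monotonicity properties of optimal transportation and the FKG and related inequalities}, Comm. Math. Phys. 214 (2000), 547--563.

\bibitem[CS]{CS} E. A. Carlen and A. Soffer, \emph{Entropy production by block variable summation and central limit theorems}, Comm. Math. Phys. 140 (1991), 339--371.

\bibitem[CDDFH]{CDDFH} J. A. Carrillo, M. G. Delgadino, J. Dolbeault, R. L. Frank and F. Hoffmann, \emph{Reverse Hardy--Littlewood--Sobolev inequalities}, J. Math. Pures Appl. 132 (2019), 133--165.

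\bibitem[DCT]{DCT} A. Dembo, T. M. Cover and J. A. Thomas, \emph{Information theoretic inequalities}, IEEE Trans. Inform. Theory 37 (1991), 1501--1518.

\bibitem[FK]{FK} S. Foss and D. Korshunov, \emph{Lower limits and equivalences for convolution tails}, Ann. Probab. 35 (2007), 366--383.

\bibitem[JLPP]{JLPP} B. Jaye, G. V. Livshyts, G. Paouris and P. Pivovarov, \emph{Remarks on the R\'enyi entropy of a sum of IID random variables}, arXiv:1904.08038.

\bibitem[Li]{Li} J. Li, \emph{R\'enyi entropy power inequality and a reverse}, arXiv:1704.02634.

\bibitem[LMM]{LMM} J. Li, A. Marsiglietti and J. Melbourne, \emph{Further investigations of R\'enyi entropy power inequalities and an entropic characterization of $s$-concave densities}, arXiv:1901.10616.

\bibitem[MM]{MM} A. Marsiglietti and J. Melbourne, \emph{On the entropy power inequality for the R\'enyi entropy of order $[0,1]$}, arXiv:1710.00800.

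\bibitem[Mi]{Mi} J. Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed., Princeton University Press, 2006.

\bibitem[Pr]{Pr} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem[RS]{RS} E. Ram and I. Sason, \emph{On R\'enyi entropy power inequalities}, arXiv:1601.06555.

\bibitem[WM]{WM} L. Wang and M. Madiman, \emph{Beyond the entropy power inequality, via rearrangements}, IEEE Trans. Inform. Theory 60 (2014), 5116--5137.

\bibitem[WL]{WL} H. Wu and Y. Li, \emph{Dimension-uniform sharpness in R\'enyi entropy power inequalities}, arXiv:2612.24538.

\end{thebibliography}

\end{document}
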